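# Below a Critical Teacher Value, Back Propagation Fails to Separate Almost Every Threshold Function

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Brady, Raghavan and Slawny designed linearly separable training sets on which the weights of least squared error do not separate. We ask how often this happens when the training set is simply the whole truth table of a threshold function of $k$ variables. Failure is the rule for a linear or arctangent unit, and for a logistic unit with teachers $t$, $1-t$ and $1/2<t<1/2+1/(4\ln 2)=0.8606\ldots$. For all but an exponentially small fraction of threshold functions, back propagation from small weights reaches the unique global minimum, and this minimum misclassifies at least $c\,2^k/k$ rows however its bias is readjusted. In particular, the Chow parameters of a threshold function are almost never weights for it. We also obtain an asymptotic formula for the number of errors. The bound on $t$ cannot be raised: above it, the fraction of misclassified rows is exponentially small.**

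## I. Introduction

*Back propagation* (*BP*) minimizes a sum of squared errors, whereas the task is usually to classify. Brady, Raghavan and Slawny [1] showed that the two aims can conflict on linearly separable problems, where the perceptron always succeeds. Their examples start from a training set that can be fitted exactly and add a well-placed vector, the *spoiler*. Their Boolean example uses a selected part of the cube, with dummy inputs to give some patterns extra weight.

Such constructions do not tell us whether failure is typical. For Boolean inputs this question has an exact meaning, because there are only finitely many separable problems. Give the network the entire truth table of a threshold function, each row once. *For what fraction of the threshold functions does BP separate?*

We show that the fraction is exponentially small, under one explicit condition on the activation function and the teachers. No spoiler is needed. Least squares exaggerates the larger weights, replacing the correct weights $v_j$ by approximately a multiple of $v_j+\frac{\kappa}{3}v_j^3$, with $\kappa>0$. This turns the weight vector through an angle of order at least $1/k$, while the cone of separating weights of a typical threshold function is exponentially thin.

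Section II states the results. Section III describes the weights of a typical threshold function, and Section IV locates the minimum and counts its errors. Section V shows that the logistic unit behaves differently above a critical teacher value, which lies between the two values, $0.75$ and $0.9$, used in the simulations of [1]. Earlier work is discussed in Section VI. The counting and Fourier arguments are given in two appendices.

## II. Formulation of the Problem

The network has $k$ inputs, a bias, and one output unit. Put $N=k+1$. A *pattern* is a vector $x\in\{\pm1\}^N$ with $x_N=1$, so the last component of the weight vector $w$ is the bias. A *threshold function* is a map $g(x)=\operatorname{sgn}(w\cdot x)$, where $w\cdot x\ne0$ for every pattern.

The activation function $f$ is either linear, $f(r)=r$, or a *sigmoid*. By this we mean that $f$ is odd, has three bounded continuous derivatives, is concave on $[0,\infty)$, and satisfies $f'>0$ and $f(\infty)=1$. The teachers $\pm\tau$ are attainable: $\tau=f(u)$ for some $u>0$. Up to rescaling, the logistic unit with teachers $t$, $1-t$ is the case $f=\tanh$, $\tau=2t-1$.

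Extend $g$ to $\{\pm1\}^N$ by $g(-x)=-g(x)$. Write $\langle\cdot\rangle$ for expectation, with $x$ uniform on this cube. Put

$$\ell(r)=\tfrac12(f(r)-\tau)^2,\qquad \psi(r)=-\ell'(r)=(\tau-f(r))f'(r).$$

Since $f$ is odd, the mean squared error over the truth table and its negative gradient are

$$E(w)=\langle \ell(g\,w\cdot x)\rangle,\qquad G(w)=\langle\psi(g\,w\cdot x)\,g\,x\rangle .$$

BP is the iteration $w_{n+1}=w_n+\eta G(w_n)$, with a fixed rate $0<\eta\le1/\sup|\ell''|$. The Hessian of $E$ has norm at most $\sup|\ell''|$, so BP never increases $E$. The fraction of misclassified rows is

$$\operatorname{err}(w)=\Pr(g\,w\cdot x\le0).$$

In [1], $w$ is said to *separate* if it gives every positive pattern a larger value than every negative one. This means that $\operatorname{err}(w+\beta e_N)=0$ for some shift $\beta$ of the bias.

Our condition on the teachers is

$$\int_0^\infty r\,\psi(r)\,dr<0, \tag{1}$$

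where the value $-\infty$ is allowed. It holds for every attainable teacher if $f$ is linear or $f=\frac2\pi\arctan$. For $f=\tanh$ the integral is $\tau\ln2-\frac12$, so (1) reads $t<\frac12+\frac1{4\ln2}$.

Throughout, $k$ is large, and $c,C,\epsilon$ denote positive constants independent of $k$ and $g$.

*Theorem 1:* Assume (1). For all but a fraction $e^{-ck}$ of the threshold functions of $k$ variables:

(a) $E$ has a unique global minimum $w^*$, and BP converges to it whenever $\|w_0\|\le\epsilon$;

(b) $\operatorname{err}(w^*+\beta e_N)\ge c/k$ for every $\beta$. In particular, $w^*$ does not separate.

For linear $f$ we have $w^*=\tau\langle g\,x\rangle$, a multiple of the vector of *Chow parameters* of $g$.

*Theorem 2:* Let $f=\tanh$ and $1/(2\ln2)<\tau<1$. For all but a fraction $e^{-ck}$ of the threshold functions:

(a) $\operatorname{err}(w)\le C\,(E(w)-\inf E)+e^{-ck}$ for every $w$;

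(b) if $\|w_0\|\le\epsilon$, then $\operatorname{err}(w_n)\le e^{-ck}$ for all large $n$.

The next statement, unlike the two theorems, also relies on Irmatov's asymptotic count of threshold functions [7].

*Corollary:* Assume (1). For all but a fraction $o(1)$ of the threshold functions, $w^*$ misclassifies

$$\Big(\frac{\sqrt6}{3\pi}\,\kappa+o(1)\Big)\frac{2^k}{k}$$

rows. The constant $\kappa>0$ is given by (7), and equals $1$ for linear $f$.

## III. The Weights of a Typical Threshold Function

### 3.1. Generic Vectors

A unit vector $v$ *supports* $g$ if $g(x)\,v\cdot x\ge0$ for all $x$. Given $\gamma>0$, call a unit vector *$\delta$-generic* if $\max_j|v_j|\le\delta$ and

$$\operatorname{dist}(sv,\mathbb Z^N)\ge\gamma\min(s,\sqrt N)\qquad\text{for }0<s\le e^{\gamma N}. \tag{2}$$

*Proposition:* There is an absolute constant $\gamma>0$ such that, for each $\delta>0$, all but a fraction $e^{-c(\delta)k}$ of the threshold functions are supported by a $\delta$-generic vector.

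The proof is in Appendix I. It therefore suffices to prove the theorems for such functions, with one sufficiently small $\delta$.

We work along an arbitrary sequence of pairs $(g,v)$ in which $v$ supports $g$ and is $\delta$-generic, with $\delta\to0$. This forces $N\to\infty$, and all limits refer to such a sequence. A bound that holds eventually along every such sequence holds uniformly for small $\delta$, since otherwise a sequence of counterexamples could be selected. We pass to subsequences freely.

Put $q=v\cdot x$, and decompose weight vectors as $w=av+b$ with $b\perp v$. Let $Z$ be a standard normal variable and $p$ its density. If $b$ is bounded, then $b\cdot x$ is uniformly subgaussian. Along a subsequence it converges in law, with all moments, to a symmetric variable $\Theta$. We recall that

$$\langle(b\cdot x)^2\rangle=\|b\|^2,\qquad\langle(b\cdot x)^4\rangle\le3\|b\|^4,\qquad\langle|b\cdot x|\rangle\ge\|b\|/\sqrt3 .$$

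### 3.2. Two Limit Theorems

The first lemma says that $q$ behaves like a Gaussian independent of $b\cdot x$, even on exponentially small scales.

*Lemma 1:* There is $L=e^{c_0N}$, with $c_0=c_0(\gamma)>0$, for which the following hold. Let $b$ be any bounded sequence of vectors and $\theta=b\cdot x$.

(a) For fixed $R$, all real $z$ and $1\le\lambda\le L^2$,

$$\lambda\,\langle e^{R|\theta|}\,\mathbf 1\{|\lambda q-z|\le1\}\rangle\le C .$$

(b) If $b\perp v$ and $\theta\to\Theta$ in law, then $(q,\theta)\to(Z,\Theta)$ in law, with $Z$ independent of $\Theta$.

(c) If in addition $\lambda\to\infty$ and $\lambda=O(L)$, then

$$\lambda\langle F(\lambda q,\theta)\rangle\to p(0)\Big\langle\int F(z,\Theta)\,dz\Big\rangle$$

for every $F$ that is continuous off the lines $z=0$, $z=-\theta$ and satisfies $|F|\le Ce^{R|\theta|-|z|}$.

By (a), the points with $q=0$ have mass $O(L^{-2})$, even with the weight $e^{R|\theta|}$. They are negligible in all the limits below, so we identify $g$ with $\operatorname{sgn}q$.

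The second lemma gives the first departure from Gaussian behavior. Let $v^3$ be the vector with components $v_j^3$. Let $P$ be the projection onto $v^\perp$, and put

$$d=Pv^3=v^3-\Big(\sum_j v_j^4\Big)v .$$

Note that $\|d\|\le\delta^2\to0$.

*Lemma 2:* We have $\|d\|\ge\gamma/(2N)$. If the functions $\chi$, which may depend on $N$, have uniformly bounded variation, then

$$P\langle\chi(q)\,x\rangle=-\tfrac13\langle\chi(Z)(Z^3-3Z)\rangle\,d+o(\|d\|). \tag{3}$$

Adding an affine function to $\chi$ changes neither side of (3). Both lemmas are proved in Appendix II.

### 3.3. Angles and Misclassifications

Let $\alpha$ be the angle between $w=av+b\neq0$ and $v$. Suppose that $\alpha\to0$ and $\alpha\ge1/L$. Apply Lemma 1(c) with $\lambda=a/\|b\|$, $\theta=b\cdot x/\|b\|$ and $F=\mathbf 1\{z(z+\theta)\le0\}$. This gives

$$\operatorname{err}(w)=(1+o(1))\,p(0)\,\langle|b\cdot x|\rangle/a . \tag{4}$$

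Suppose instead that $\alpha$ stays away from $0$, and normalize $\|w\|=1$. By Lemma 1(b), $g\,w\cdot x$ converges in law to $a_0|Z|+\Theta\operatorname{sgn}Z$, where $a_0=\lim a<1$. This limit is negative with positive probability. The two cases together give

$$\operatorname{err}(w)\ge c\,\alpha\qquad\text{whenever }\alpha\ge1/L. \tag{5}$$

## IV. Nonseparating Global Minimum

### 4.1. The Limiting Error Surface

Condition (1) is not assumed in this subsection except where stated.

If $w$ is bounded, with $a\to a_0$ and $b\cdot x\to\Theta$ in law, Lemma 1(b) gives $E(w)\to\langle\bar E(a_0,\Theta)\rangle$, where

$$\bar E(a,\theta)=\tfrac12\langle f(aZ+\theta)^2\rangle-\tfrac\tau2\langle f(\theta+a|Z|)-f(\theta-a|Z|)\rangle+\tfrac12\tau^2 .$$

The first average is even in $a$ and is strictly smallest at $\theta=0$. The second is odd in $a$. For $a>0$ it is positive and largest at $\theta=0$, because $f'$ is even and nonincreasing on $[0,\infty)$. Hence

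$$\bar E(a,\theta)\ge\bar E(|a|):=\langle\ell(|aZ|)\rangle,\quad\text{with equality only if }a\ge0,\ \theta=0. \tag{6}$$

For $a>0$ we have $\bar E'(a)=-\langle\psi(a|Z|)|Z|\rangle=-2a^{-2}p(u/a)J(a)$, where

$$J(a)=\int_0^\infty r\,\psi(r)\,e^{(u^2-r^2)/2a^2}\,dr .$$

Since $\psi(r)$ has the sign of $u-r$, we have $J'<0$. Also $J>0$ for small $a$, and $J(\infty)$ is the integral in (1). Thus under (1), $\bar E$ has a single critical point $a^*>0$. It is the global minimum, and $\bar E''(a^*)>0$. If the integral in (1) is positive, $\bar E$ is strictly decreasing.

Under (1), we have $\langle\psi(a^*|Z|)|Z|\rangle=0$. Integration by parts then gives

$$\mu:=\langle\ell''(a^*|Z|)\rangle=2p(0)\tau f'(0)/a^*>0 .$$

The same identity gives

$$c_3:=\langle\psi(a^*|Z|)|Z|^3\rangle=\big\langle\psi(a^*|Z|)\,|Z|\,\big(Z^2-(u/a^*)^2\big)\big\rangle<0 .$$

We define

$$\kappa=-\frac{c_3}{\mu a^*}=-\frac{c_3}{2p(0)\tau f'(0)}>0. \tag{7}$$

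For linear $f$ one finds $a^*=-c_3=2p(0)\tau$, so $\kappa=1$.

Now let $f$ be a sigmoid and $\|w\|\to\infty$. Put $E_\infty=\ell(\infty)=\frac12(1-\tau)^2$. Apply Lemma 1(b) to $w/\|w\|$, so that $g\,w\cdot x/\|w\|$ converges in law to $Y=a_0|Z|+\Theta\operatorname{sgn}Z$. There are two cases.

- If $a_0\ne0$, then $Y$ has no atom at $0$, and

$$E(w)\to E_\infty+2\tau\Pr(Y<0). \tag{8}$$

The probability is positive unless $a_0=1$.

- If $a_0=0$, then $\langle\Theta^2\rangle=1$ and $\langle\Theta^4\rangle\le3$, so $\Pr(\Theta\ne0)\ge1/3$. Since $Y$ is symmetric,

$$\liminf E(w)\ge\tfrac16\big(\ell(\infty)+\ell(-\infty)\big)\ge\tfrac16 . \tag{9}$$

### 4.2. Proof of Theorem 1(a)

For $a\ge0$ we have $G(av)=\langle\chi_a(q)x\rangle$, with $\chi_a(q)=\psi(a|q|)\operatorname{sgn}q$. These functions have uniformly bounded variation, after a linear term is removed when $f$ is linear. Lemmas 1(b) and 2 give, for fixed $a$,

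$$\|G(av)+\bar E'(a)v\|\to0. \tag{10}$$

The Hessian $\nabla^2E(w)=\langle\ell''(g\,w\cdot x)\,xx^T\rangle$ is Lipschitz in $w$ in operator norm, uniformly in $N$. This follows from the bounds on $\ell'''$ and on fourth moments. Applying Lemma 1(b) to its quadratic form at an arbitrary sequence of unit vectors gives

$$\|\nabla^2E(a^*v)-\bar E''(a^*)vv^T-\mu P\|\to0. \tag{11}$$

So $E$ is uniformly strongly convex on a ball of fixed radius $r_0$ about $a^*v$. By (10), it has exactly one critical point $w^*$ in this ball, and $\|w^*-a^*v\|\to0$.

For linear $f$, $E$ is a strictly convex quadratic, so $w^*$ is its unique minimum. For a sigmoid, consider any sequence with $E(w)\le E(w^*)$. We have

$$E(w^*)\to\bar E(a^*)<\min(\bar E(0),E_\infty)\le\tfrac18 .$$

By (8) and (9), $w$ is bounded. By (6), $a\to a^*$ and $\|b\|\to0$. So $w$ eventually lies in the ball, and $w=w^*$.

It remains to follow the iteration. Put $\bar a_0=0$ and $\bar a_{n+1}=\bar a_n-\eta\bar E'(\bar a_n)$. The map $a\mapsto a-\eta\bar E'(a)$ is nondecreasing, so $\bar a_n$ increases to $a^*$. One step of BP is a $2$-Lipschitz map. Hence (10) gives, for fixed $n$,

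$$\|w_n-\bar a_nv\|\le2^n\|w_0\|+o(1). \tag{12}$$

Choose $n$, and then $\epsilon$, so that $\|w_n-w^*\|<r_0/2$. From there on, BP is a contraction toward $w^*$. ∎

### 4.3. The Displacement of the Minimum

Write $w^*=av+b$, where $a\to a^*$ and $\|b\|\to0$. Expand the equation $G(w^*)=0$ about $av$ and project onto $v^\perp$. By (11) and (3),

$$\mu b+o(\|b\|)=PG(av)=-\tfrac13c_3\,d+o(\|d\|).$$

Thus $b/a=\frac\kappa3d+o(\|d\|)$, which is the cubic distortion described in the Introduction. Since $\|d\|\ge\gamma/(2N)$, formula (4) applies, and

$$\operatorname{err}(w^*)=(1+o(1))\,\frac{\kappa}{3\sqrt{2\pi}}\,\langle|d\cdot x|\rangle\ \ge\ \frac ck . \tag{13}$$

### 4.4. Proof of Theorem 1(b)

Suppose that $\operatorname{err}(w^*+\beta e_N)=o(1/N)$ along some sequence. By (5), the angle between $w^*+\beta e_N$ and $v$ is $o(1/N)$. Since $v_N\to0$ and $\|w^*-a^*v\|\to0$, this forces $\beta\to0$. Moreover, $w^*$ lies within $o(1/N)$ of a point $av-\beta e_N$ with $a\to a^*$. As $G$ is uniformly Lipschitz,

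$$\|G(av-\beta e_N)\|=o(1/N). \tag{14}$$

By symmetry we may compute $G$ with $x_N=1$. Let $\tilde v$ and $\tilde x$ consist of the first $k$ coordinates of $v$ and $x$. The first $k$ components of the vector in (14) form $\langle\chi(\tilde v\cdot\tilde x)\,\tilde x\rangle$, where

$$\chi(y)=\big(\tau\operatorname{sgn}(y+v_N)-f(ay+av_N-\beta)\big)\,f'(ay+av_N-\beta).$$

Deleting the last coordinate lowers the distance in (2) by at most $\min(s\delta,\frac12)$. Hence $\tilde v/\|\tilde v\|$ is $2\delta$-generic in $\mathbb R^k$, with constant $\gamma/2$. Also $\|\tilde v\|\to1$ and $\langle\chi(\|\tilde v\|Z)(Z^3-3Z)\rangle\to c_3\ne0$. By Lemma 2, these $k$ components have norm at least $c/N$. This contradicts (14). ∎

### 4.5. Proof of the Corollary

We use two published results.

- The number of threshold functions is $(2+o(1))\binom{2^k-1}{k}$ [7].
- Let $v$ be the unit normal to $k$ independent uniform sign vectors in $\mathbb R^N$. Then $\max_j|v_j|\le C\sqrt{\ln N/N}$ with probability $1-o(1)$. Also, the joint distribution function of any two of the variables $\sqrt N|v_j|$ is within $O(N^{-c})$ of that of two independent copies of $|Z|$ [12].

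Truncate the variables $\sqrt N|v_j|$ at $C\sqrt{\ln N}$ and apply Chebyshev's inequality. This gives $N\sum v_j^4\to3$ and $N^2\sum v_j^6\to15$ in probability. Since $\|d\|^2=\sum v_j^6-(\sum v_j^4)^2$, we get

$$N\|d\|\to\sqrt6,\qquad \max_j|d_j|/\|d\|\to0$$

in probability. By the count in [7] and Lemma 3 of Appendix I, all but a fraction $o(1)$ of the threshold functions are supported by an $o(1)$-generic vector with these two properties. For such vectors the central limit theorem gives $\langle|d\cdot x|\rangle\sim\sqrt{2/\pi}\,\sqrt6/N$. Substitution in (13) completes the proof. ∎

## V. Teachers Above the Critical Value

Now let $f=\tanh$ and $1/(2\ln2)<\tau<1$. Put

$$h=\ell-E_\infty=\tau(1-f)-\tfrac12(1-f^2),\qquad \Gamma(\theta)=\int_0^\infty\big(h(z+\theta)+h(z-\theta)\big)\,dz .$$

Since $\Gamma'(\theta)=h(-\theta)-h(\theta)=2\tau f(\theta)$,

$$\Gamma(\theta)=(2\tau\ln2-1)+2\tau\ln\cosh\theta>0 .$$

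### 5.1. Proof of Theorem 2(a)

For $w=av+b$, let $\rho=\max(1,\|b\|)/a$ if this number lies in $(0,1)$, and let $\rho=1$ otherwise.

If $a>0$, every misclassified point satisfies $a|q|\le|b\cdot x|$. Also $|h(r)|\le Ce^{-r}$. Summing Lemma 1(a) over unit intervals therefore gives

$$\operatorname{err}(w)\le C\max(\rho,1/L), \tag{15}$$

$$E(w)\le E_\infty+C/L\qquad\text{if }a\ge L,\ \|b\|\le2. \tag{16}$$

We claim that

$$E(w)-E_\infty\ge c\rho\qquad\text{whenever }\rho\ge1/L. \tag{17}$$

Every sequence of weights has a subsequence of one of the following four types.

- *$w$ is bounded.* The function $\bar E$ decreases strictly to $E_\infty$, so (6) gives $\lim E(w)>E_\infty$.
- *$\|w\|\to\infty$, and its angle with $v$ stays away from $0$.* Since $E_\infty<1/6$, (8) and (9) give $\liminf E(w)>E_\infty$.
- *$a\to\infty$, and $b$ is bounded.* Here $a=O(L)$. Lemma 1(c), with $\lambda=a$ and $F=h(|z|+\theta\operatorname{sgn}z)$, gives $a(E(w)-E_\infty)\to p(0)\langle\Gamma(\Theta)\rangle>0$.
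- *$\|b\|\to\infty$, and $\lambda=a/\|b\|\to\infty$.* Here $\lambda=1/\rho\le L$. Put $\theta=b\cdot x/\|b\|$. Since $h(r)\ge(\tau-\frac12)\mathbf 1\{r\le0\}-2e^{-|r|}$, for each fixed $R\ge1$ we eventually have
$$\lambda(E(w)-E_\infty)\ge(\tau-\tfrac12)\,\lambda\operatorname{err}(w)-2\lambda\langle e^{-R|\lambda q+\theta|}\rangle .$$
By Lemma 1(c), the right side tends to $p(0)\big((\tau-\frac12)\langle|\Theta|\rangle-4/R\big)$, which is positive for large $R$.

This proves (17). Combining it with (15), we obtain, for every $w$,

$$\operatorname{err}(w)\le C\max\big(E(w)-E_\infty,\ 1/L\big). \tag{18}$$

By (16), $\inf E\le E_\infty+C/L$, and (a) follows. ∎

### 5.2. Proof of Theorem 2(b)

Let $\|b\|\le2$ and $a\to\infty$, with $a\le L$. Lemma 1(c) and $\psi=-h'$ give

$$a^2\,v\cdot G(w)\to p(0)\langle\Gamma(\Theta)\rangle,\qquad a\,b\cdot G(w)\to-2\tau p(0)\langle\Theta f(\Theta)\rangle .$$

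For any unit vector $e$, Lemma 1(a) gives

$$|e\cdot G(w)|\le C\big\langle e^{-a|q|}\big(e^{2|b\cdot x|}+e^{2|e\cdot x|}\big)\big\rangle\le C/a .$$

Hence there is a constant $A$ such that, in the tube $A\le a\le L$, $\|b\|\le2$,

$$v\cdot G\ge c/a^2,\qquad\|G\|\le C/a,\qquad b\cdot G\le-c/a\ \text{ when }\|b\|\ge1 .$$

If $A$ is large enough, a step of BP from the tube increases $a$ by at least $c\eta/a^2$ and preserves $\|b\|\le2$.

In the present case $\bar a_n\to\infty$. By (12), BP enters the tube from all sufficiently small initial weights. It can leave only with $a>L$, and then (16) holds. Since $E$ never increases, (18) gives $\operatorname{err}(w_n)\le C/L$ from that time on. ∎

## VI. Comments

The closest earlier results are the counterexamples of [1] and of Wittner and Denker [19]. Sontag and Sussmann gave a Boolean training set with a spurious local minimum [14]. They also proved that separation is restored if outputs beyond the teacher values go unpenalized [15]. Gori and Tesi [5] obtained positive results for teachers at the asymptotes of the sigmoid. To our knowledge, the proportion of threshold functions on which the unmodified method fails had not been determined, even for a linear unit.

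Chow [3] proved that his parameters determine a threshold function. They have long been used to guess weights [18], and are known not to be weights in general [6]. Weinberger and Shayevitz [17] study functions that agree in sign with their lowest Fourier level.

Matulef et al. [10] showed that when all normalized weights are small, the Chow parameters are close to a multiple of them. That is an upper bound on the discrepancy. Here we find its leading term, show that it does not vanish, and convert it into a count of misclassified rows. For Gaussian inputs, linear least squares recovers the direction exactly [2], so the effect is invisible in the Gaussian approximation. Weights can be recovered from Chow parameters by other algorithms [4].

Several of our tools are borrowed. Counting threshold functions through the spans of random sign vectors goes back to Zuev [22], who used a theorem of Odlyzko [11]; see also [7], [8] and the recent work of Xie [20]. Condition (2), and its use to bound characteristic functions, come from Rudelson and Vershynin [13]. Lemma 2 is an expansion of Edgeworth type. Boundary-layer calculations like those of Section V appear, for Gaussian inputs and hard labels, in [9].

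Some questions remain open. Theorem 2 does not say whether the minimum separates exactly above the critical teacher, and the critical value itself is not covered. For a sigmoid, Theorem 1 concerns the global minimum and small initial weights. It does not exclude separating local minima elsewhere.

## Appendix I
## Proof of the Proposition

Let $m=2^k$. Threshold functions correspond to the chambers cut out of $\mathbb R^N$ by the $m$ hyperplanes $x^\perp$. Let $B$ consist of $k$ patterns drawn independently and uniformly. Multiplying each by a random sign makes them uniform on $\{\pm1\}^N$ without changing their span. We compare a uniformly chosen chamber with the normal to $B$.

*Lemma 3:* Let $V=-V$ be a set of unit vectors. Let $\pi_V$ be the probability that $B$ is linearly independent and its unit normals lie outside $V$. Then at most $2(\pi_V+k^2/m)\,m^k/k!$ threshold functions have no supporting vector in $V$.

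*Proof:* Take a hyperplane $H$ through $0$ in general position. It meets at most $2\sum_{j<k}\binom{m-1}{j}\le2(k^2/m)\,m^k/k!$ chambers. Every other chamber cuts a bounded cell out of one of the two affine hyperplanes at distance $1$ from $H$.

In each of these two affine spaces, fix a generic linear height function, and translate the $m$ walls by small generic amounts. Every bounded cell persists and remains bounded. Each vertex now lies on exactly $k$ walls and is the lowest point of exactly one cell. So sending a cell to the walls through its lowest vertex is an injection into the independent $k$-sets of patterns.

Let the translations tend to $0$ along a sequence on which this injection is constant. In the limit, the closure of each original cell contains a normal to its $k$-set. If the chamber has no supporting vector in $V$, its $k$-set is therefore one of $\pi_Vm^k/k!$ possibilities. ∎

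*Lemma 4:* There are at least $2^{-o(k)}m^k/k!$ threshold functions.

*Proof:* We use three known facts.

- A random $N\times N$ sign matrix is singular with probability $(1/2+o(1))^N$ [16].
- There is an integer $K\ge1$ such that, with probability $1-O(N^3(3/4)^N)$, the span of $N-K$ random sign vectors contains no sign vectors except these and their negatives [8].
- For any ordering of the patterns, the number of chambers equals the number of sets of patterns that contain no *broken circuit* (Whitney's theorem combined with Zaslavsky's [21]). A broken circuit is a minimal dependent set with its first element removed.

By the first fact, $B$ is independent with probability $1-o(1)$, and the expected number of patterns in its span is at most $2^{o(k)}$. Apply the second fact to each of the at most $k^K$ subsets of $B$ of size $N-K$. We conclude that, with probability at least $1/2$, all of the following hold:

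- $B$ is independent;
- its span contains at most $M=2^{o(k)}$ patterns;
- the expansion in $B$ of any other pattern in the span omits fewer than $K$ members of $B$.

Fix such a set $B$ and order all patterns at random. With probability at least $M^{-K}$, the first $K$ patterns of the span belong to $B$. Any minimal dependent set made of members of $B$ and one further pattern then contains one of these $K$. So the further pattern is not its first element, and $B$ contains no broken circuit. Averaging over orderings gives at least $\frac12M^{-K}m^k/k!$ chambers. ∎

By Lemmas 3 and 4, it remains to show that a unit normal $v$ to $k$ random sign vectors is $\delta$-generic with probability at least $1-e^{-c(\delta)k}$.

By [13, Theorem 4.3], there is an absolute $\gamma>0$ such that, with probability at least $1-e^{-cN}$, every such normal satisfies (2).

For the size of the coordinates we use a standard argument (compare [12]). Arrange the sign vectors as the rows of a matrix, with first column $X$ and remaining $k\times k$ block $W$. If $|v_1|>\delta$, then $X=Wy$ for some $y$ with $\|y\|\le1/\delta$.

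We may take $\delta<1$. Put $\sigma=\delta^2/20$. By the quarter-circle law, the expected number of singular values of $W$ below $2\sigma\sqrt k$ exceeds $1.2\sigma k$ for large $k$. Changing one row changes this number by at most $1$. By the bounded differences inequality, it is at least $\sigma k$ with probability $1-e^{-ck}$.

Let $Q$ project onto $\lceil\sigma k\rceil$ of the corresponding left singular vectors. Then $|v_1|>\delta$ implies

$$\|QX\|\le2\sigma\sqrt k/\delta<\tfrac12\sqrt{\sigma k}.$$

But $X$ is independent of $Q$, and $\|QX\|^2$ has conditional mean at least $\sigma k$. By the Hanson–Wright inequality, the displayed event has probability at most $2e^{-c\sigma k}$. A union bound over the $N$ coordinates completes the proof. ∎

## Appendix II
## Proofs of Lemmas 1 and 2

By (2), for $|\omega|\le e^{\gamma N}$,

$$\sum_j\sin^2(\omega v_j)\ge4\operatorname{dist}(\omega v/\pi,\mathbb Z^N)^2\ge c\min(\omega^2,N).$$

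For bounded $b$ and bounded complex $\zeta$, we have $|\cos(\omega v_j+\zeta b_j)|^2\le1-\frac12\sin^2(\omega v_j)+Cb_j^2$. Multiplying over $j$ gives

$$|\langle e^{i\omega q+i\zeta\theta}\rangle|\le C\big(e^{-c_1\omega^2}+e^{-c_1N}\big),\qquad|\omega|\le e^{\gamma N}, \tag{19}$$

with $c_1=c_1(\gamma)$. The same bound holds if one factor is left out of the product. We take $c_0=\frac12\min(\gamma,c_1)$.

*Proof of Lemma 1:* Let $S(z)=\int_{-1}^1\hat S(\omega)e^{i\omega z}d\omega$ be strictly positive and integrable, with $\hat S$ continuous on $\mathbb R$ and zero outside $[-1,1]$. The sum of the Fejér kernel and its translate by $1$ is such a function.

(a) Fourier inversion gives

$$\lambda\langle e^{\pm R\theta}S(\lambda q-z)\rangle\le C\int_{-\lambda}^{\lambda}|\langle e^{i\omega q\pm R\theta}\rangle|\,d\omega .$$

By (19), the right side is bounded for $\lambda\le L^2$. Since $S$ is bounded below on $[-1,1]$, (a) follows.

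(b) Fix real $\omega$ and $\zeta$. Only $O(\delta^{-1/2})$ indices have $|b_j|>\delta^{1/4}$. Deleting $\omega v_j$ from the corresponding factors changes $\prod_j\cos(\omega v_j+\zeta b_j)$ by $O(\delta^{1/2})$.

In the other factors the arguments tend to $0$ uniformly, so we may use $\ln\cos s=-(\frac12+o(1))s^2$. Over these indices $\sum v_j^2\to1$, and $\sum v_jb_j\to0$ because $b\perp v$. Hence

$$\langle e^{i\omega q+i\zeta\theta}\rangle-e^{-\omega^2/2}\langle e^{i\zeta\theta}\rangle\to0 .$$

(c) For fixed real $s$ and $\zeta$, part (b), (19) and dominated convergence give

$$\lambda\langle S(\lambda q)e^{is\lambda q+i\zeta\theta}\rangle=\int\hat S(\omega/\lambda-s)\langle e^{i\omega q+i\zeta\theta}\rangle\,d\omega\to\sqrt{2\pi}\,\hat S(-s)\langle e^{i\zeta\Theta}\rangle .$$

Here the term $e^{-c_1N}$ in (19) contributes only $O(Le^{-c_1N})$. The limit is the Fourier transform of the product of the measure $p(0)S(z)dz$ with the law of $\Theta$.

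By Lévy's continuity theorem and the positivity of $S$, (c) holds for continuous $F$ of compact support. The two exceptional lines are null for the limit measure, so discontinuities on them are harmless. Finally, by (a), the region $\max(|z|,|\theta|)>T$ contributes $O(e^{-T})$ uniformly. ∎

*Proof of Lemma 2:* Put $\nu=\sum v_j^4\ge1/N$ and $y=v/\sqrt\nu$. Then $d_j=\nu^{3/2}y_j(y_j-1)(y_j+1)$. Taken in increasing order, the distances from a real number to $-1,0,1$ are at least its distance to $\mathbb Z$, at least $\frac12$, and at least $1$. Since $\nu^{-1/2}\le\sqrt N$, (2) gives

$$\|d\|\ge\tfrac12\nu^{3/2}\operatorname{dist}(\nu^{-1/2}v,\mathbb Z^N)\ge\tfrac12\gamma\nu\ge\frac{\gamma}{2N}.$$

As $\|v^3\|^2=\|d\|^2+\nu^2$, we also have $\|v^3\|\le C\|d\|$.

Let $\chi_*$ be the convolution of $\chi$ with a centered Gaussian of standard deviation $\sigma=N^{-10}$. By Lemma 1(a),

$$\langle|\chi(q)-\chi_*(q)|\rangle\le\int\Pr(|q-z|\le\sigma|Z|)\,|d\chi(z)|\le C\sigma .$$

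So we may replace $\chi$ by $\chi_*$ on the left of (3).

Put $D(\omega)=\frac1{2\pi}e^{-\sigma^2\omega^2/2}\int e^{-i\omega z}d\chi(z)$. Averaging first over $x_j$ gives

$$\langle\chi_*(q)x_j\rangle=\int D(\omega)\,\frac{\sin(\omega v_j)}{\omega}\prod_{l\ne j}\cos(\omega v_l)\,d\omega .$$

For all real $s$, we have $\sin s=(s+s^3/3)\cos s+O(|s|^5)$. Also, $\int\omega^4|D(\omega)|\prod_{l\ne j}|\cos(\omega v_l)|\,d\omega$ is bounded. This follows from (19) for $|\omega|\le N^{11}$, and from the Gaussian factor in $D$ beyond that range. Therefore

$$\langle\chi_*(q)x_j\rangle=A_1v_j+\tfrac13A_3v_j^3+O(|v_j|^5),\qquad A_3=\int\omega^2D(\omega)\langle e^{i\omega q}\rangle\,d\omega,$$

where $A_1$ does not depend on $j$. By the same bounds and dominated convergence,

$$A_3=-\int p''\,d\chi+o(1)=-\langle\chi(Z)(Z^3-3Z)\rangle+o(1).$$

The projection $P$ removes $A_1v$ and sends $v^3$ to $d$. The remainder has norm $O(\delta^2\|v^3\|)=o(\|d\|)$. This proves (3). ∎

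## References

[1] M. L. Brady, R. Raghavan, and J. Slawny, "Back propagation fails to separate where perceptrons succeed," *IEEE Trans. Circuits Syst.*, vol. 36, pp. 665–674, 1989.

[2] D. R. Brillinger, "A generalized linear model with 'Gaussian' regressor variables," in *A Festschrift for Erich L. Lehmann*. Belmont, CA: Wadsworth, 1983.

[3] C. K. Chow, "On the characterization of threshold functions," in *Proc. Symp. Switching Circuit Theory and Logical Design*, pp. 34–38, 1961.

[4] A. De, I. Diakonikolas, V. Feldman, and R. A. Servedio, "Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces," arXiv:1206.0985, 2012.

[5] M. Gori and A. Tesi, "On the problem of local minima in backpropagation," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 14, pp. 76–86, 1992.

[6] T. Gowda, "The number of threshold functions of ten variables: Exact enumeration by cofactor recursion and certificate-guided pruning," arXiv:2612.02719, 2026, Sec. 2.4.

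[7] A. A. Irmatov, "Asymptotics of the number of threshold functions and the singularity probability of random $\{\pm1\}$-matrices," *Doklady Math.*, vol. 101, pp. 247–249, 2020.

[8] J. Kahn, J. Komlós, and E. Szemerédi, "On the probability that a random $\pm1$-matrix is singular," *J. Amer. Math. Soc.*, vol. 8, pp. 223–240, 1995.

[9] M. Kühn, Y. Thelge, and B. Rosenow, "A boundary-layer mechanism for one-third scaling in online softmax classification," arXiv:2605.22341, 2026.

[10] K. Matulef, R. O'Donnell, R. Rubinfeld, and R. A. Servedio, "Testing halfspaces," *SIAM J. Comput.*, vol. 39, pp. 2004–2047, 2010.

[11] A. M. Odlyzko, "On subspaces spanned by random selections of $\pm1$ vectors," *J. Combin. Theory Ser. A*, vol. 47, pp. 124–133, 1988.

[12] H. H. Nguyen and V. H. Vu, "Normal vector of a random hyperplane," *Int. Math. Res. Notices*, pp. 1754–1778, 2018.

[13] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, vol. 62, pp. 1707–1739, 2009.

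[14] E. D. Sontag and H. J. Sussmann, "Backpropagation can give rise to spurious local minima even for networks without hidden layers," *Complex Systems*, vol. 3, pp. 91–106, 1989.

[15] E. D. Sontag and H. J. Sussmann, "Back propagation separates where perceptrons do," *Neural Networks*, vol. 4, pp. 243–249, 1991.

[16] K. Tikhomirov, "Singularity of random Bernoulli matrices," *Ann. of Math.*, vol. 191, pp. 593–634, 2020.

[17] N. Weinberger and O. Shayevitz, "Self-predicting Boolean functions," *SIAM J. Discrete Math.*, vol. 33, 2019.

[18] R. O. Winder, "Threshold gate approximations based on Chow parameters," *IEEE Trans. Comput.*, vol. C-18, pp. 372–375, 1969.

[19] B. S. Wittner and J. S. Denker, "Strategies for teaching layered networks classification tasks," in *Neural Information Processing Systems*, pp. 850–859, 1987.

[20] X. Xie, "Boolean threshold functions, neuron capacity, and memory retrieval," arXiv:2609.29756, 2026.

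[21] T. Zaslavsky, "Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes," *Mem. Amer. Math. Soc.*, no. 154, 1975.

[22] Yu. A. Zuev, "Asymptotics of the logarithm of the number of threshold functions of the algebra of logic," *Soviet Math. Dokl.*, vol. 39, pp. 512–513, 1989.
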